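# Randomizing the Gains of a Deep Regression Tree Can Be Polynomially Worse than Data Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized regression trees add independent noise to the gain of each candidate split. In simulations, they predict about as well as CART and give shorter conditional confidence intervals than data splitting. We prove a limit on this approach that applies to every split rule that never favors a smaller gain over a larger one, and to every interval that is valid given the tree. Our example is a fixed design with Gaussian errors and $n=2Lm$ observations. Its mean is a tree of depth $L$, and all methods are grown to that depth. If a rule has at most $\rho$ times the oracle risk, then for a constant fraction of the leaves its intervals are longer than Wald intervals by the factor $\min\{\sqrt L,\sqrt m/\rho\}$, up to logarithms, whenever this factor exceeds a multiple of $\log^2L$. The bound is attained up to logarithms. Gaussian data splitting loses only constant factors in both risk and length, so for $m=L$ it is better by a factor $n^{1/4-o(1)}$. A smaller polynomial gap persists when coverage is conditional on a single leaf region. Any polynomial gap requires deep trees.

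## 1 Introduction

A regression tree (Breiman et al., 1984) chooses its leaves by looking at the response, so Wald intervals for the leaf means need not have their nominal coverage. External randomization offers two remedies. The first perturbs the response. For example, the UV method of Rasines and Young (2023), a Gaussian form of data splitting, grows the tree on one noisy copy of the response and forms intervals from an independent copy.

The second perturbs the gains. The randomized regression tree (RRT) of Bakshi, Huang, Panigrahi and Dempsey (2024) adds an independent normal variable to the gain of every candidate split, and corrects for selection with an exact pivot. Bakshi and Panigrahi (2025) develop a version for classification that uses the exponential mechanism and allows data-dependent temperatures.

The main empirical finding of Bakshi et al. (2024) is that the second remedy largely avoids the conflict between prediction and inference. The comparison of Neufeld, Perry and Witten (2026, Section 5.4.4) agrees: at a given selection quality, randomized conditional inference gives narrower intervals than splitting. One might hope to prove such a statement in general, perhaps after improving the noise distribution, its scale, or the interval.

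This paper shows that none of these improvements is enough. We call a split rule *order-preserving* if it never gives a smaller gain a larger probability, and we study all such rules on one explicit Gaussian example.

1. **A lower bound.** At the depth of the true tree, an order-preserving rule cannot have both near-oracle risk and short conditional intervals. With risk within a constant factor of the oracle, its intervals can be forced to be longer than Wald intervals by a factor of order $n^{1/4}/\log^2n$. The UV method has risk of the same order, and its intervals are $\sqrt2$ times as long as Wald intervals.

2. **A matching construction.** We determine the trade-off between risk and length on this example, up to logarithmic factors. One part of the curve is attained by RRT with a tuned noise level and its own pivot. The other is attained by a rule that almost always follows CART.

3. **Weaker conditioning.** A gap of order $n^{1/12}/\log n$ remains when each interval is valid only given that its own region of predictor space is a leaf.

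## 2 Worked Example and Other Related Work

**Example.** Let $L\ge100$ and $m$ be positive integers. There are $p=L$ predictors and $n=2Lm$ observations. Half of the observations are controls, with $X_i=0$. The rest form groups $A_1,\dots,A_L$ of size $m$. The members of $A_j$ have predictor vectors $e_j,2e_j,\dots,me_j$, which one can read as doses $1,\dots,m$ of treatment $j$.

The response is $Y\sim\mathcal N(\mu,I_n)$. We evaluate risk and length at
$$\mu^0_i=\mathbf 1\{X_i\ne0\},$$
and write $\mathbb P_0$ and $\mathbb E_0$ for this distribution. The mean $\mu^0$ is a tree of depth $L$ with $L+1$ leaves. All methods use the same stopping rule: the maximum depth is $L$, and a region with at most $m$ observations is not split.

Let $\hat\mu$ be the fit that averages $Y$ over each leaf. Let $\widehat C_R$ be an interval for $\mu_R$, the average of $\mu$ over the $n_R$ observations in leaf $R$. We use two measures:
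$$\text{risk ratio}=\frac{\mathbb E_0\|\hat\mu-\mu^0\|^2}{L},\qquad \ell(R)=\sqrt{n_R}\,|\widehat C_R|.$$
An oracle that knows the true leaves has risk ratio $1+1/L$. A Wald interval has standardized length $\ell=2\Phi^{-1}(1-\alpha/2)$.

For $m=L$, $\alpha<1/4$ and $C\le\rho\le c\,n^{1/4}/\log^2n$, our results give the following comparison. Lengths are medians over the leaves at depths between $L/4$ and $3L/4$, and constants may depend on $\alpha$.

| Method | Risk ratio | Standardized length |
|---|---|---|
| UV method | $O(1)$ | $2\sqrt2\,\Phi^{-1}(1-\alpha/2)$ |
| Any order-preserving rule, any interval valid given the tree | $\le\rho$ | $\ge c\,n^{1/4}/(\rho\log^2n)$ |
| RRT with tuned noise | $\le\rho$ | $\le C\,n^{1/4}\log^2n/\rho$ |

Informally, the gains have two scales. Measured in sums of squares, neighboring thresholds of one predictor differ by order $1$, while different predictors differ by order $\sqrt m$. A rule that finds good thresholds must respond to the first scale. If it is order-preserving, it then also sorts the groups almost correctly by their sample means. The depth of a leaf reveals its rank, and its rank nearly determines its sample mean. Little information is left for inference. Noise on the response behaves differently, because it moves the gains of neighboring thresholds almost equally.

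**Other related work.** The closest results on length are those of Kivaranovic and Leeb. They show that polyhedral intervals without randomization typically have infinite expected length (2021). They also show that data carving (Fithian, Sun and Taylor, 2014) and Gaussian randomization of the response (Tian and Taylor, 2018) give intervals no longer than the corresponding splitting intervals (2020). Both results concern particular intervals. Our bound covers all valid intervals, and shows that the favorable comparison with splitting does not extend to noise on the gains.

Neufeld, Gao and Witten (2022) develop conditional inference for CART without randomization. Bakshi, Gao, Gao and Panigrahi (2026) bound the regret of an adaptive exponential mechanism for selecting winners. We know of no earlier lower bound that separates randomized gains from a randomized response.

Several ingredients are classical. That independent, identically distributed noise produces ordered choice probabilities is the basis of Manski's (1975) maximum score method. The difficulty that such choice models have with nearly identical alternatives goes back to Debreu (1960). Our last step is a conditional form of the usual two-point argument for interval length; see Low (1997).

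## 3 Order-preserving rules and model fit

### 3.1 Split rules and guarantees

The candidates at a region $P$ are the nontrivial splits $\{x_j\le a\}$, $\{x_j>a\}$, where $a$ ranges over the *distinct* values of predictor $j$ in $P$. Thus tied values give one candidate. Let $H(S)$ be the reduction in the residual sum of squares from candidate $S$. The gain of Bakshi et al. (2024) is $H(S)/\sqrt{n_P}$, which orders the candidates in the same way.

A rule is **order-preserving** if its split probabilities, conditional on $Y$ and all earlier splits, satisfy
$$H(S)>H(S')\quad\Longrightarrow\quad p(S)\ge p(S').$$
Otherwise the probabilities may depend arbitrarily on the data and the earlier splits. They may also be tailored to our example.

For instance, suppose a rule maximizes $H(S)+\lambda W(S)$, where the noise is exchangeable and drawn afresh at each region, and $\lambda\ge0$ is any function of the data. If $H(S)>H(S')$ and $S'$ wins, then $S$ wins after $W(S)$ and $W(S')$ are exchanged. The rule is therefore order-preserving. This covers CART, RRT, the exponential mechanism, and their versions with other noise laws or adaptive scales. Uniform choice among the best few splits (Dietterich, 2000) is also order-preserving.

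Intervals may use $Y$, the fitted tree $T$, and any external randomization. They are **tree-valid** if
$$\mathbb P_\mu[\mu_R\in\widehat C_R\mid T=\mathsf t]\ge1-\alpha$$
for every $\mu$, every tree $\mathsf t$ of positive probability, and every leaf $R$ of $\mathsf t$. This is the guarantee of RRT. They are **leaf-valid** if the same holds given only that the region $R\subseteq\mathbb R^p$ is a leaf of $T$. The second requirement is weaker.

### 3.2 The fitted tree in the example

Every tree in the example is a chain of $L$ splits. Before step $s$, the region $P_s$ contains all controls and doses $1,\dots,a_j$ of each group $A_j$. A candidate removes a block $S$ consisting of doses $a+1,\dots,a_j$ of one group, where $0\le a<a_j$. The removed block becomes a leaf.

We identify a candidate with its block and call $d(S)=m-|S|$ its *deficit*. Group $A_j$ offers exactly one candidate of each deficit $m-a_j,\dots,m-1$.

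Let $R_s$, $j_s$ and $d_s$ be the leaf, group and deficit at step $s$. The final leaf $P_{L+1}$ contains $Lm$ controls and $d=\sum_sd_s\le Lm$ treated observations. Its squared approximation error is $dLm/(d+Lm)$, which lies in $[d/2,d]$. Hence a risk ratio of at most $\rho$ implies
$$\mathbb E_0\sum_{s=1}^Ld_s\le2L\rho.\tag{1}$$

Write $\varepsilon=Y-\mu^0$ and $\varepsilon(I)=\sum_{i\in I}\varepsilon_i$, and put $Z_j=\varepsilon(A_j)/\sqrt m$. Under $\mathbb P_0$ the $Z_j$ are independent standard normal variables. From now on, $c$ and $C$ denote positive absolute constants, and subscripts $\alpha,\beta$ indicate dependence on those parameters.

## 4 Lower bound for all order-preserving rules

The main result is Theorem 4.5. We first show that an accurate tree nearly determines $Z_{j_l}$. This requires exponential tail bounds, since a rule might use rare random choices to shorten its intervals.

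### 4.1 Comparing gains

A *block* is a set of consecutive doses in one group. Let $\Omega_0$ be the event that $|\varepsilon(I)|\le\sqrt{m|I|}/100$ for every block $I$, and that $|\varepsilon(\text{controls})|\le Lm/100$. Define
$$M_j=\max_I\{|\varepsilon(I)|-|I|/30\},$$
where $I$ ranges over the initial and final segments of $A_j$, including the empty one. A union bound and the exponential martingale inequality for Gaussian random walks give
$$\mathbb P_0(\Omega_0^c)\le CLe^{-m/40000},\qquad \mathbb P_0(M_j>15y)\le4e^{-y}.\tag{2}$$

**Lemma 4.1.** *On $\Omega_0$, at every possible region $P_s$ there are numbers $h_1,\dots,h_L$, with $h_j=H(A_j)$ whenever $A_j$ is uncut, such that the following hold.*

*(a) Every candidate $S$ from $A_j$ has $H(S)\le h_j-d(S)/12+6M_j$. If $d(S)\ge m/2$, then $H(S)\le\min_ih_i-m/12$.*

*(b) Suppose $K\ge\max_iM_i$ and $Z_j-Z_k>30K/\sqrt m$. Then $K<m/2$, and every candidate from $A_j$ with deficit at most $K$ has a larger gain than every candidate from $A_k$.*

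The next lemma turns comparisons at single steps into an exponential bound.

**Lemma 4.2.** *Let $U_s,V_s,F_s$ be events adapted to a filtration, with $U_s$ disjoint from $V_s\cup F_s$. Let $p_s$ denote probability given the past, and let $0<\eta\le1$. Suppose that, as long as none of $F_1,\dots,F_{s-1}$ has occurred,*
$$p_s(U_s)\le\frac{p_s(V_s)}4+\frac{p_s(F_s)}{4\eta}.$$
*Then, with probability at most $e^{-\eta a}$, there is a time $s$ at which none of $F_1,\dots,F_s$ has occurred and $\sum_{i\le s}(\mathbf 1_{U_i}-\mathbf 1_{V_i})\ge a$.*

Both lemmas are proved in Supplement A.

### 4.2 An accurate tree reveals its group means

Fix $r\ge1$ and an integer $l\in[L/4,3L/4]$. Define
$$z_l=\Phi^{-1}(1-l/L),\qquad \delta=\frac1{\sqrt L}+\frac r{\sqrt m},\qquad \mathcal G_l=\Big\{\sum_{s\le l}\frac{d_s}{l-s+1}\le r\Big\}.$$
The event $\mathcal G_l$ depends only on the tree. Set $b=6000$, $C_1=318b$ and $c_0=10^{-6}$.

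**Proposition 4.3.** *For every order-preserving rule and every $y\ge1$,*
$$\mathbb P_0[\mathcal G_l,\ Z_{j_l}>z_l+C_1\delta y]\le CLe^{-y}.\tag{3}$$
*If also $\delta y\le c_0$, then*
$$\mathbb P_0[\mathcal G_l,\ Z_{j_l}<z_l-C_1\delta y]\le CLe^{-y}+1/y.\tag{4}$$

*Proof.* **Step 1: fixing the data.** If $y>c_0\delta^{-2}$, then $C_1\delta y\ge3\sqrt y$. Since $|z_l|\le1$, a union bound over the $Z_j$ proves (3). We may therefore assume $y\le c_0\delta^{-2}$, which also holds under the hypothesis of (4). In particular, $y\le c_0\min(L,m)$ and $\delta\le10^{-3}$. Put
$$N=\min\{\lceil b\delta yL\rceil,\lfloor L/10\rfloor\}.$$
Then $N\ge4\sqrt{Ly}\ge4y$.

We condition on a value of $Y$ in $\Omega_0$ for which $\max_jM_j\le15y$ and
$$\sup_z\big|\#\{k:Z_k>z\}-L(1-\Phi(z))\big|\le\sqrt{Ly}.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the last condition fails with probability at most $2e^{-2y}$. Together with (2), this shows that we have discarded probability at most $CLe^{-y}$.

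Relabel the groups so that $Z_1>\dots>Z_L$. Then $L(1-\Phi(Z_i))$ is within $N/4$ of $i-1$. The function $\Phi$ is $\frac12$-Lipschitz, and $\Phi^{-1}$ is $6$-Lipschitz on $[0.1,0.9]$. Therefore
$$Z_i-Z_{i+w}\ge\frac wL\quad(w\ge N),\qquad |Z_i-z_l|\le\frac{9N}L\le18b\delta y\quad(|i-l|\le N).\tag{5}$$

**Step 2: matching groups.** For $s\le l$, put
$$r_s=\frac{4r(l-s+N)}N.$$
Since $N\ge\min(b\delta L,L/20)$, we have $r_s\le4rL/N\le\sqrt m\le m/2$.

Call a candidate at step $s$ *accurate* if its deficit is less than $r_s$. Let $V_s$ be the event that the chosen candidate is not accurate. Call a group *available* if it offers an accurate candidate. An available group offers at most $2r_s$ accurate candidates, and one candidate of every integer deficit in $[r_s,m-1]$.

List the available groups as $k_1<k_2<\cdots$. Uncut groups are available, so $k_i\le i+s-1$. Put $w_s=\max(N,l-s-N)$, and note that $w_s\ge(l-s+N)/3$.

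Suppose that $N=\lceil b\delta yL\rceil$. For $i>w_s$, (5) gives
$$Z_{k_{i-w_s}}-Z_{k_i}\ge\frac{w_s}L\ge\frac{r_sN}{12rL}\ge\frac{500yr_s}{\sqrt m}.$$
Apply Lemma 4.1(b) with $K=15yr_s$. Group $k_{i-w_s}$ offers at least $8yr_s$ inaccurate candidates whose gains exceed all gains in group $k_i$. By order preservation, each is at least as likely as any candidate in group $k_i$. Summing over $i$ gives
$$p_s[\text{an accurate candidate is chosen from some }k_i\text{ with }i>w_s]\le\frac{p_s(V_s)}{4y}.\tag{6}$$

This proves (4). Indeed, $\delta y\le c_0$ implies $N=\lceil b\delta yL\rceil$. On the event in (4), step $l$ is accurate because $d_l\le r<r_l$. By (5), its group $k_i$ exceeds $l+N$, so $i>N=w_l$. Now use (6) at $s=l$.

**Step 3: a group with a large mean is cut early.** Call a group $k$ *low* if $k\ge l-N$. Let $U_s$ be the event that step $s$ chooses an accurate candidate from a low group. We claim that, apart from at most $3200rN$ exceptional candidates, the candidates in $U_s$ have total probability at most $p_s(V_s)/4$. There are three cases.

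- Suppose $N=\lceil b\delta yL\rceil$ and $l-s\ge2N$. Every available low group $k_i$ has $i\ge l-N-s+1>w_s$, so (6) applies with no exceptions.
- Suppose $N=\lceil b\delta yL\rceil$ and $l-s<2N$. Then $w_s=N$ and $r_s\le12r$, so (6) leaves at most $24rN$ exceptions.
- Suppose $N=\lfloor L/10\rfloor$. Then $r_s\le80r$, and there are at most $160rL\le3200rN$ accurate candidates altogether.

Fix a group $j$ with $Z_j>z_l+C_1\delta y$. By (5), $j$ is not low, and $Z_j-Z_k>300b\delta y$ for every low $k$. Thus Lemma 4.1(b) applies with $K=10bry$.

Let $F_s$ be the event that the number of observations removed from $A_j$ first exceeds $r$ at step $s$. Until this happens, $A_j$ offers at least $K/2$ candidates with deficits in $[r,K]$. Choosing any of them causes $F_s$, and each has a larger gain than every exceptional candidate. Hence
$$p_s(U_s)\le\frac{p_s(V_s)}4+\frac{3200rN}{K/2}\,p_s(F_s)\le\frac{p_s(V_s)}4+\frac N{8y}\,p_s(F_s).$$
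Lemma 4.2 applies with $\eta=2y/N$.

**Step 4: counting.** Suppose that $\mathcal G_l$ holds and $j_l=j$. Since $d_l\le r$, none of $F_1,\dots,F_{l-1}$ occurs. The number of inaccurate steps before $l$ is at most
$$\sum_{s<l}\frac{d_s}{r_s}\le\frac N{4r}\sum_{s<l}\frac{d_s}{l-s+1}\le\frac N4.$$
An accurate step removes more than half of a group, so accurate steps use distinct groups. Only $l-N-1$ groups are not low. At least $3N/4$ of $U_1,\dots,U_{l-1}$ must therefore occur.

Lemma 4.2 with $a=N/2$ gives $\mathbb P[\mathcal G_l,\ j_l=j\mid Y]\le e^{-y}$. Summing over $j$ proves (3). $\square$

### 4.3 Consequences for interval length

Let $E_1,E_2,\dots$ be disjoint events determined by the tree, with union $E$. Suppose that on $E_a$ the tree has a specified leaf $R^{(a)}$ whose observations lie in group $A_{j(a)}$. For a constant $z$, define $R=R^{(a)}$ and $\xi=Z_{j(a)}-z$ on $E_a$.

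**Proposition 4.4.** *Suppose $\widehat C_R$ has coverage at least $1-\alpha$ given each $E_a$, for every $\mu$. Suppose also that, for some $\gamma>0$ and $C_2\ge1$,*
$$\mathbb P_0[E,\ \xi>\gamma y]\le C_2Le^{-y}\quad\text{for all }y\ge1.$$
*Let $0<\beta\le1/10$, $y_0\ge2\log(5C_2L/\beta)$ and $\theta=\beta/(\gamma y_0)$. Then*
$$\mathbb P_0\big[E,\ \xi\ge-\gamma y_0,\ |\widehat C_R|<\theta/\sqrt m\big]\le2\alpha+4\beta.$$

*Proof.* Dividing the range $\xi/\gamma>y_0$ into unit intervals gives
$$\mathbb E_0[e^{\theta\xi};E]\le e^\beta+\sum_{i\ge0}e^{(y_0+i+1)/2}C_2Le^{-(y_0+i)}\le e^\beta+\beta.$$

Consider the mean obtained from $\mu^0$ by adding $\theta/\sqrt m$ on $A_{j(a)}$. Its likelihood ratio with respect to $\mathbb P_0$ is proportional to $e^{\theta Z_{j(a)}}$, and its average on $R^{(a)}$ is $1+\theta/\sqrt m$. Coverage given $E_a$ at this mean says that
$$\mathbb E_0[e^{\theta\xi};E_a,\ 1+\theta/\sqrt m\notin\widehat C_R]\le\alpha\,\mathbb E_0[e^{\theta\xi};E_a].$$
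Sum over $a$, and use $e^{\theta\xi}\ge e^{-\beta}$ when $\xi\ge-\gamma y_0$. We obtain
$$\mathbb P_0[E,\ \xi\ge-\gamma y_0,\ 1+\theta/\sqrt m\notin\widehat C_R]\le\alpha e^\beta(e^\beta+\beta)\le\alpha+4\beta.$$
Coverage at $\mu^0$ gives $\mathbb P_0[E,\ 1\notin\widehat C_R]\le\alpha$. An interval shorter than $\theta/\sqrt m$ must miss one of these two points. $\square$

Combining the two propositions gives the lower bound. The details are in Supplement A.

**Theorem 4.5.** *For every $\beta\in(0,1)$ there is $c_\beta>0$ with the following property. In the worked example, suppose an order-preserving rule has risk ratio at most $\rho$, where $\rho\ge1$. Let $l$ be an independent uniform integer in $[L/4,3L/4]$. Define*

*(a) $\displaystyle\kappa=\frac{c_\beta}{\log^2L}\min\Big\{\sqrt L,\frac{\sqrt m}\rho\Big\}$ for tree-valid intervals;*

*(b) $\displaystyle\kappa=\frac{c_\beta}{\log L}\min\Big\{\sqrt L,\frac{\sqrt m}{\rho L^2}\Big\}$ for leaf-valid intervals.*

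*In either case, if $\kappa\ge1$, then*
$$\mathbb P_0[\ell(R_l)\ge\kappa]\ge1-2\alpha-\beta.$$

For bounded $\rho$, taking $m=L$ in (a) gives $\kappa\asymp n^{1/4}/\log^2n$. Taking $m=L^5$ in (b) gives $\kappa\asymp n^{1/12}/\log n$. These are bounds on typical lengths, not only on expected lengths. The proof uses coverage at just $L+1$ mean vectors, each of which is a tree of depth $L$.

## 5 Attaining the bound

We consider three randomized methods.

- **UV** grows CART on $Y+\zeta$, where $\zeta\sim\mathcal N(0,I_n)$ is independent of $Y$, and forms normal intervals from $Y-\zeta$. These two vectors are independent, so the intervals are tree-valid, with $\ell=2\sqrt2\,\Phi^{-1}(1-\alpha/2)$.
- **RRT$_\lambda$** maximizes $H(S)+\lambda W(S)$, with independent standard normal $W(S)$. It is the algorithm of Bakshi et al. (2024) with $\tau_P=\lambda/\sqrt{n_P}$.
- **The nearly greedy rule** chooses a uniform candidate with probability $n^{-5}$ at each region, and otherwise follows CART. It is order-preserving.

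For the last two methods we use the pivot of Bakshi et al. (2024, Section 4). For a leaf $R$, put $\nu=\mathbf 1_R/\sqrt{n_R}$ and $\hat t=\nu^\top Y$. Let $\Lambda(t)$ be the probability of making the splits leading to $R$ when the response is $Y+(t-\hat t)\nu$. The interval for $\vartheta=\sqrt{n_R}\,\mu_R$ consists of the values for which
$$\frac{\int_{-\infty}^{\hat t}\phi(t-\vartheta)\Lambda(t)\,dt}{\int_{-\infty}^\infty\phi(t-\vartheta)\Lambda(t)\,dt}\in[\alpha/2,1-\alpha/2].\tag{7}$$
For both rules, splits off the path do not use the observations in $R$. The ratio is therefore the conditional distribution function of $\hat t$ given $T$ and $Y-\hat t\nu$, and the intervals are tree-valid.

The following propositions are proved in Supplement B.

**Proposition 5.1.** *In the worked example, suppose $m\ge C\log n$ for a sufficiently large $C$. Then CART, UV and the nearly greedy rule have risk ratios bounded by an absolute constant. For $\lambda\le\sqrt m$, the risk ratio of RRT$_\lambda$ is at most $C(1+\lambda\sqrt{\log n})$.*

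**Proposition 5.2.** *Under the same assumptions, let $1/n\le\lambda\le\sqrt m$ and $\beta\in(0,1)$. For an independent uniform $l\in\{1,\dots,L\}$, the intervals of RRT$_\lambda$ satisfy*
$$\mathbb P_0\Big[\ell(R_l)\le C_{\alpha,\beta}\frac{\sqrt m}\lambda\log^{3/2}n\Big]\ge1-\beta-\frac1n.$$

**Proposition 5.3.** *Consider any design and any stopping rule based on depth and region size. The nearly greedy rule returns the CART tree with probability at least $1-n^{-4}$. For every response, each leaf $R$ at depth $d$ has*
$$\ell(R)\le2\sqrt{2d\log(n^6p)+2\log(1/\alpha)}.$$

This last bound has the order of a Bonferroni correction over all paths of length $d$. It plays a role similar to the simultaneous interval in the hybrid method of Andrews, Kitagawa and McCloskey (2024), although coverage here remains conditional.

Let $\ell^*(\rho)$ be the infimum of the median of $\ell(R_l)$ under $\mathbb P_0$, with $l$ as in Theorem 4.5. The infimum is over all order-preserving rules with risk ratio at most $\rho$ and all tree-valid intervals.

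**Theorem 5.4.** *Fix $\alpha<1/4$ and put $\psi=\min\{\sqrt L,\sqrt m/\rho\}$. There are constants such that, in the worked example, $\rho\ge C$ and $\psi\ge C_\alpha\log^2L$ imply*
$$\frac{c_\alpha\,\psi}{\log^2L}\le\ell^*(\rho)\le C_\alpha\,\psi\log^2n.$$

*Proof.* For the lower bound, use Theorem 4.5(a) with $2\alpha+\beta<1/2$. For the upper bound, note that the assumptions imply $m\ge C\log n$. By Propositions 5.1 and 5.3, the nearly greedy rule meets the risk constraint and has length at most $C_\alpha\sqrt{L\log n}$. By Propositions 5.1 and 5.2 with $\beta=1/10$, RRT$_\lambda$ with $\lambda=c\rho/\sqrt{\log n}$ meets the constraint and has median length at most $C_\alpha(\sqrt m/\rho)\log^2n$. Take the better of the two. $\square$

**Scope.** Proposition 5.3 shows that a polynomial lower bound of this kind is impossible at polylogarithmic depth when $p$ is polynomial in $n$. Our constants are also large, so the results do not conflict with the simulations at depth three in Bakshi et al. (2024).

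As in those simulations, all methods share one stopping rule. The lower bound does not cover rules that are given extra splits to repair earlier ones. It also does not cover conditioning only on the set of observations in a leaf, rather than on its region, or rules that are not order-preserving, such as subsampling the predictors.

---

# Supplementary Material

## Supplement A: Proofs for the lower bound

*Proof of Lemma 4.1.* Write $P=P_s$ and $D=1-\overline Y_P$. The average of $\mu^0$ on $P$ lies in $[0,1/2]$. On $\Omega_0$ we have $|\varepsilon(P)|\le2Lm/100\le0.02\,n_P$. Hence $D\in[0.48,1.02]$.

A candidate has gain $H(S)=h(|S|,\varepsilon(S))$, where
$$h(k,e)=\frac{(kD+e)^2}{k(1-k/n_P)}.$$
Put $h_j=h(m,\sqrt mZ_j)$. On the rectangle $m/2\le k\le m$, $|e|\le m/100$, the quantities $u=e/k$ and $v=k/n_P$ satisfy $|u|\le0.02$ and $v\le0.01$. Thus
$$\partial_eh=\frac{2(D+u)}{1-v}\in[\tfrac12,3],\qquad \partial_kh=\frac{D^2-u^2}{1-v}+\frac{v(D+u)^2}{(1-v)^2}\in[\tfrac15,2].$$

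Let $S\subseteq A_j$ have deficit $d\le m/2$. The set $A_j\setminus S$ consists of an initial and a final segment, so $|\varepsilon(A_j\setminus S)|\le2M_j+d/30$. The derivative bounds give
$$h_j-3d-6M_j\le H(S)\le h_j-d/10+6M_j.$$
If instead $d\ge m/2$, then for every $i$,
$$h_i-H(S)\ge\frac{m\{(D-0.01)^2-(D/\sqrt2+0.01)^2\}}{1-m/n_P}\ge\frac m{12}.$$
This proves (a).

For (b), the bound $|Z_i|\le\sqrt m/100$ forces $K<m/1500$. A candidate from $A_j$ with deficit at most $K$ has gain at least $h_j-9K$. A candidate from $A_k$ has gain at most $h_k+6K$. Finally, $h_j-h_k\ge\sqrt m(Z_j-Z_k)/2>15K$. $\square$

*Proof of Lemma 4.2.* The conditional mean of $\exp\{\eta(\mathbf 1_{U_s}-\mathbf 1_{V_s})\}\mathbf 1_{F_s^c}$ is
$$1+(e^\eta-1)p_s(U_s)-(1-e^{-\eta})p_s(V_s\setminus F_s)-p_s(F_s).$$
Since $e^\eta-1\le2\eta$ and $1-e^{-\eta}\ge\eta/2$, this is at most
$$1+2\eta\,p_s(U_s)-\tfrac\eta2\,p_s(V_s)-\tfrac12\,p_s(F_s),$$
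which is at most $1$ whenever no earlier $F_i$ has occurred. The running product of these factors is therefore a nonnegative supermartingale starting at $1$. It reaches $e^{\eta a}$ with probability at most $e^{-\eta a}$. $\square$

*Proof of Theorem 4.5(a).* It suffices to take $\beta\le1/10$ and prove the result with $6\beta$ in place of $\beta$. Put $r=6\rho(1+\log L)/\beta$. By (1) and Markov's inequality,
$$\sum_l\mathbb P_0(\mathcal G_l^c)\le\frac{2L\rho(1+\log L)}r=\frac{\beta L}3.$$
There are at least $L/3$ integers in $[L/4,3L/4]$, so the average of $\mathbb P_0(\mathcal G_l^c)$ is at most $\beta$.

Choose $y_0=C_\beta\log L$ large enough for Proposition 4.4, and large enough that the right side of (4) is at most $\beta$ at $y=y_0$. Then
$$\delta y_0\le\frac{C'_\beta\log^2L}{\min\{\sqrt L,\sqrt m/\rho\}}=\frac{C'_\beta c_\beta}\kappa.$$
For sufficiently small $c_\beta$, the assumption $\kappa\ge1$ gives both $\delta y_0\le c_0$ and $\theta:=\beta/(C_1\delta y_0)\ge\sqrt2\,\kappa$.

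For each $l$, apply Proposition 4.4 to the events $\{T=\mathsf t\}$ contained in $\mathcal G_l$, with leaf $R_l$, $z=z_l$ and $\gamma=C_1\delta$. Its tail hypothesis is (3). Together with (4), it gives
$$\mathbb P_0\big[\mathcal G_l,\ |\widehat C_{R_l}|<\theta/\sqrt m\big]\le2\alpha+5\beta.$$
On $\mathcal G_l$ we have $n_{R_l}\ge m-r\ge m/2$. Thus $|\widehat C_{R_l}|\ge\theta/\sqrt m$ implies $\ell(R_l)\ge\kappa$. Averaging over $l$ completes the proof. $\square$

*Proof of Theorem 4.5(b).* Again take $\beta\le1/10$, and fix $l$. Put
$$r=\frac{2L\rho}\beta,\qquad \delta'=\frac1{\sqrt L}+\frac{rL}{\sqrt m},\qquad y_0=C_\beta\log L.$$
As in part (a), we may choose the constants so that $\delta'y_0\le c_0$ and $\theta:=\beta/(C_1\delta'y_0)\ge\sqrt2\,\kappa$. In particular, $r<m/2$.

A leaf region $R$ that does not contain the origin determines its group $j(R)$, which is its only coordinate with a lower bound. It also determines the set $J(R)$ of other groups cut earlier, and the number of observations that each of them had left. Call $R$ *regular* if $|J(R)|=l-1$, each group in $J(R)$ had at most $r$ observations left, and $n_R\ge m-r$.

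A tree has at most one regular leaf. Indeed, once such a leaf is removed, exactly $l$ groups have been cut and each has at most $r$ observations left. A later regular leaf would have to come from one of these groups, which is impossible. The events that a given regular region is a leaf are therefore disjoint. Let $E$ be their union, and let $R$ denote the regular leaf on $E$. We claim that
$$\mathbb P_0[E,\ Z_{j(R)}>z_l+C_1\delta'y]\le CLe^{-y}\qquad(y\ge1).\tag{8}$$

Step 1 of the proof of Proposition 4.3 uses only $\delta\ge\max(L^{-1/2},m^{-1/2})$, so we may repeat it with $\delta'$. Fix a group $j$ with $Z_j>z_l+C_1\delta'y$, and define low groups and $F_s$ as in Step 3. Now let $V_s$ be empty. Let $U_s$ be the event that step $s$ reduces a low group from more than $r$ observations to at most $r$.

At most $2rL$ candidates cause $U_s$. Lemma 4.1(b) applies with $K=10brLy$. Until some $F_s$ occurs, at least $K/2$ candidates from $A_j$ cause $F_s$ and have larger gains than all candidates causing $U_s$. Hence
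$$p_s(U_s)\le\frac{4rL}K\,p_s(F_s)\le\frac{p_s(F_s)}4.$$
If a regular leaf comes from $A_j$, then $J(R)$ contains at least $N$ low groups. Thus at least $N$ of the events $U_s$ occur before any $F_s$. By Lemma 4.2 with $\eta=1$, this has conditional probability at most $e^{-N}\le e^{-y}$. Summing over $j$ proves (8).

Proposition 4.4 now applies to the regular leaves, with $\gamma=C_1\delta'$. By (1), the event $\sum_sd_s\le r$ has probability at least $1-\beta$. On this event fewer than $m$ treated observations remain, so every group is cut exactly once. Then $R_l$ is the regular leaf and $\mathcal G_l$ holds.

Since $\delta\le\delta'$, inequality (4) shows that this event and $Z_{j_l}<z_l-\gamma y_0$ occur together with probability at most $\beta$. Combining these bounds with Proposition 4.4 gives
$$\mathbb P_0[\ell(R_l)\ge\theta/\sqrt2]\ge1-2\alpha-6\beta.\qquad\square$$

## Supplement B: Proofs for the upper bounds

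Put $B=4\sqrt{\log n}$. Index the noise of RRT$_\lambda$ by step, group and threshold, so that there are at most $n^2$ noise variables.

*Proof of Proposition 5.1.* Consider RRT$_\lambda$, with CART as the case $\lambda=0$. With probability at least $1-n^{-4}$, the event $\Omega_0$ holds and all noise variables satisfy $|W|\le B$. On this event, every chosen gain is within $2\lambda B<m/12$ of the largest gain.

At each step some group is uncut. Lemma 4.1(a) therefore shows that every chosen deficit is less than $m/2$. It follows that no group is cut twice, so each is cut exactly once. Comparing the chosen candidate with its whole group gives
$$d_s\le72M_{j_s}+24\lambda B.$$
By (2) and Section 3.2, the expected squared approximation error on this event is at most $CL(1+\lambda B)$.

The rest of the loss is $\sum_R\varepsilon(R)^2/n_R$. Let $Q_j=\max_I|\varepsilon(I)|/\sqrt m$, where $I$ ranges over the blocks in $A_j$. Doob's inequality gives $\mathbb E_0Q_j^2\le16$. The leaf from $A_j$ contributes at most $2Q_j^2$. By the Cauchy–Schwarz inequality, the final leaf contributes at most
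$$\frac{2\,\varepsilon(\text{controls})^2}{Lm}+2\sum_jQ_j^2.$$
The expected total is at most $64L+2$.

The loss never exceeds $n+\|\varepsilon\|^2$. By the Cauchy–Schwarz inequality, an event of probability $O(n^{-4})$ contributes $O(1/n)$ to the risk. This proves the claims for RRT$_\lambda$ and CART.

The nearly greedy rule differs from CART with probability at most $n^{-4}$, so it has the same bound. For UV, apply Lemma 4.1 with $\varepsilon+\zeta$ in place of $\varepsilon$. Doubling the variance changes only the constants in (2). The bound on $\sum_R\varepsilon(R)^2/n_R$ is unchanged. $\square$

*Proof of Proposition 5.2.* Put $g=\beta/(100B)$ and $x=g\lambda/(20\sqrt m)\le1$. Call $R_l$ *stable* if, with the same noise variables, replacing $Y$ by $Y+u\nu$ leaves the tree unchanged for all $|u|\le x$. Here $\nu=\mathbf 1_{R_l}/\sqrt{n_{R_l}}$.

**Step 1: close comparisons are rare.** A *$v$-rival* is a losing candidate whose noisy gain is within $v\lambda$ of the winner's. Let $v\le1/B$. Condition on $Y$, the earlier steps, and the noise of all candidates at the current step except $S$. There is then a number $w$ such that $S$ wins when $W(S)>w$, and is a $v$-rival when $w-v\le W(S)<w$.

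The normal hazard rate is at most $B+1$ on $(-\infty,B]$. If $w\le B$, the probability of being a $v$-rival is therefore at most $e^{v(B+1)}-1\le7vB$ times the probability of winning. If $w>B$, it is at most $v\phi(B-1)\le v/n$. Summing over the at most $n$ candidates, the expected number of $v$-rivals at one step is at most $8vB$.

**Step 2: most leaves are stable.** For a candidate of size $k$, we have $H(S)=(a_S^\top Y)^2$, where $a_S$ is the unit vector
$$a_S=\frac{\mathbf 1_S-(k/n_P)\mathbf 1_P}{\sqrt{k(1-k/n_P)}}.$$
On $\Omega_0$, $|a_S^\top Y|\le2\sqrt m$. Always $|a_S^\top\nu|\le1$, and $|a_S^\top\nu|\le2/L$ if $S$ is outside $A_{j_l}$. The perturbation therefore changes a gain in $A_{j_l}$ by at most $5\sqrt m\,x$, and any other gain by at most $10\sqrt m\,x/L$.

On $\Omega_0$, it follows that $R_l$ is stable unless one of two things happens:

- some step has a $(g/L)$-rival;
- some step has a $g$-rival, and either that rival or the winner belongs to $A_{j_l}$.

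The first event has probability at most $8gB$. The expected number of groups involved in comparisons of the second kind is at most $16LgB$. On the event in the proof of Proposition 5.1, the groups $j_1,\dots,j_L$ are distinct. Hence, for uniform $l$,
$$\mathbb P_0[R_l\text{ is not stable}]\le24gB+n^{-4}\le\beta/4+n^{-4}.$$
By Markov's inequality, outside an event of probability $\beta/2+2n^{-4}$, the conditional probability of stability given $(Y,T,l)$ is at least $1/2$. In that case,
$$\Lambda(t)\ge\Lambda(\hat t)/2\qquad\text{for }|t-\hat t|\le x.\tag{9}$$

**Step 3: inverting the pivot.** Put $\vartheta_0=\nu^\top\mu^0$. Let $f(t)\propto\phi(t-\vartheta_0)\Lambda(t)$ be the conditional density of $\hat t$ given $T$, $l$ and $Y-\hat t\nu$. A union bound over blocks gives $\mathbb P_0[|\hat t-\vartheta_0|>B]\le n^{-4}$. Integrating $f$ over the set where it is small gives
$$\mathbb P_0\big[|\hat t-\vartheta_0|\le B,\ f(\hat t)<\beta/(4B)\big]\le\beta/2.$$
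Outside these events, (9) shows that $f$ gives mass at least
$$q=\frac{x\beta}{16B}e^{-B-1}$$
to each of $[\hat t+x/2,\hat t+x]$ and $[\hat t-x,\hat t-x/2]$.

For $\theta>0$, the ratio in (7) at $\vartheta=\vartheta_0+\theta$ is
$$\frac{\int_{-\infty}^{\hat t}e^{\theta(t-\hat t)}f(t)\,dt}{\int_{-\infty}^\infty e^{\theta(t-\hat t)}f(t)\,dt}\le\frac{e^{-\theta x/2}}q.$$
The same bound holds for one minus the ratio at $\vartheta_0-\theta$. Therefore
$$\ell(R_l)\le\frac4x\log\frac2{\alpha q}\le C_{\alpha,\beta}\frac{\sqrt m}\lambda\log^{3/2}n,$$
where the last step uses $\lambda\ge1/n$. The excluded events have total probability at most $\beta+3n^{-4}$. $\square$

*Proof of Proposition 5.3.* A tree has fewer than $n$ splits, so the first claim follows from a union bound.

Every candidate has probability at least $(n^6p)^{-1}$. For a leaf at depth $d$, we thus have $(n^6p)^{-d}\le\Lambda(t)\le1$ for all $t$. The ratio in (7) is at most $(n^6p)^d\,\Phi(\hat t-\vartheta)$, and one minus the ratio is at most $(n^6p)^d\,\Phi(\vartheta-\hat t)$. Since $\Phi(-u)\le\frac12e^{-u^2/2}$ for $u\ge0$, every $\vartheta$ in the interval satisfies
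$$|\vartheta-\hat t|\le\sqrt{2d\log(n^6p)+2\log(1/\alpha)}.\qquad\square$$
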